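# Minimal Linear Reformulations of Quadratic Semidefinite Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the successive linearization method of Kanzow, Nagel and Fukushima minimizes a strongly convex quadratic function plus $m$ exact penalty terms over the positive semidefinite $n\times n$ matrices. We ask how small a linear semidefinite program for this step can be if the gradient of the objective function enters only its cost vector. Size is measured by the total order of the real symmetric blocks. For $m=0$, the minimum is exactly $n+\lceil\sqrt{2n(n+1)}\,\rceil$. The penalty terms increase it by at most $m$. They increase it by exactly $m$ for suitable constraints when $m\le n(n-1)/2$, and for all constraints when the constraint values are treated as right-hand side parameters. The results follow from a general theorem for convex functions with a bounded Hessian, which adds the two known lower bounds coming from curvature and from chains of faces.

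**Key Words.** Quadratic semidefinite programs, successive linearization, semidefinite extension complexity, Hahn series.

## 1 Introduction

The subject of this paper is the quadratic semidefinite program

$$
\begin{aligned}
\min_{\Delta X\in\mathcal S^{n\times n}}\quad & \tfrac12c_k\|\Delta X\|^2+\langle Df(X^k),\Delta X\rangle+\alpha\sum_{i=1}^m\max\big\{0,g_i(X^k)+\langle Dg_i(X^k),\Delta X\rangle\big\}\\
\text{s.t.}\quad & X^k+\Delta X\succeq0,
\end{aligned}\tag{1}
$$

where $c_k,\alpha>0$. Kanzow, Nagel and Fukushima [8] solve one such problem per iteration in order to minimize $f(X)$ subject to $g(X)\le0$ and $X\succeq0$. We write $N:=n(n+1)/2$ for the number of unknowns.

Two linear reformulations of (1) are described in [8, Appendix A]. The first needs a second-order cone. The second is a pure semidefinite program, but it contains a block of order $N+1$ and is rejected there as too expensive. This raises the question of whether the expense can be avoided: *what is the smallest linear semidefinite program that computes the step $\Delta X^k$?*

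Questions of this type belong to the theory of semidefinite lifts, see [4, 6]. General lower bounds have been derived from algebraic degree [5], from chains of faces [7, 11] and, very recently, from curvature. Li and Shu [10] show that a convex body whose extreme points form a semialgebraic set of dimension $\rho$ has no lift of order below $2\sqrt\rho$. This is sharp for the Euclidean ball, and they suggest looking for finer invariants to treat other sets.

For (1) with $m=0$, chains of faces give the lower bound $n+O(1)$, and the argument of [10] gives $2\sqrt N\approx\sqrt2\,n$. The first bound comes from the boundary of the cone and the second from its interior. It is therefore conceivable that the same matrix entries could serve both purposes. Such sharing does occur when the semidefinite cone is replaced by a second-order cone, see Example 4.4.

We show that no sharing is possible in (1). For all data, the least order $r$ satisfies

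$$
n+\lceil2\sqrt N\,\rceil\ \le\ r\ \le\ n+m+\lceil2\sqrt N\,\rceil .
$$

If $m\le N-n$, the upper bound is attained for suitable linear constraints. It is attained for all $m$ and all data if, as in [8], the vector $g(X^k)$ is a right-hand side parameter. The lower bound persists if the quadratic term is replaced by any convex function whose Hessian is bounded and uniformly positive definite near the apex of the cone. No symmetry or regularity is required of the reformulation.

The proof evaluates a primal-dual solution at a point with infinitesimal coordinates. It sorts the pivots of the two matrices by the parities of their leading exponents. The constraints force many parities to occur, whereas only pivots of equal parity can produce curvature. Non-Archimedean fields were used to prove non-representability in [2, 12], and we borrow from [2] the idea of acting on Hahn series coefficient by coefficient. The sorting by parity and the sign changes used below are those of the classical theorems of Springer and Baer–Krull, see [3, 9].

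Section 2 defines the reformulations under consideration and constructs a small one. Section 3 proves the general lower bound, which is applied to (1) in Section 4. Section 5 lists what remains open.

We denote by $\mathcal S^{n\times n}$ the real symmetric matrices, with $\langle A,B\rangle:=\operatorname{tr}(AB)$ and the Frobenius norm. The standard unit vectors are $e_1,e_2,\dots$, and $\operatorname{epi}\psi$ is the epigraph of $\psi$.

## 2 Reformulation of the Subproblem

Fix an iteration and put $c:=c_k$, $Y:=X^k+\Delta X$ and $h_i(Y):=g_i(X^k)+\langle Dg_i(X^k),Y-X^k\rangle$. Up to an affine function of $Y$, problem (1) asks us to minimize

$$
\varphi(Y):=\begin{cases}\frac c2\|Y\|^2+\alpha\sum_{i=1}^m\max\{0,h_i(Y)\}&\text{if }Y\succeq0,\\+\infty&\text{otherwise.}\end{cases}\tag{2}
$$

We also consider the function $\hat\varphi(Y,b)$ obtained by replacing $h_i(Y)$ with $h_i(Y)+b_i$, where $b\in\mathbb R^m$. It describes the subproblems for all values of $g(X^k)$ at once. From now on, $k$ is an ordinary running index.

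**Definition 2.1** Let $\psi:E\to\mathbb R\cup\{+\infty\}$ be a convex function on a Euclidean space $E$. A *representation of order $r$* of $\psi$ consists of an affine subspace $L\subseteq\mathcal S^{r\times r}$ and affine maps $\pi:L\to E$ and $\tau:L\to\mathbb R$ such that

$$
\psi(x)=\min\{\tau(Z)\mid Z\in L,\ Z\succeq0,\ \pi(Z)=x\}\qquad\text{for all }x\in E.\tag{3}
$$

The minimum has to be attained unless the set is empty. The least possible order is denoted by $\operatorname{ord}(\psi)$, with $\operatorname{ord}(\psi)=\infty$ if there is no representation.

Block-diagonal structure can be imposed through $L$. Thus the orders of several blocks add up, and each linear inequality counts as one. The number $\operatorname{ord}(\psi)$ is unchanged by an invertible affine substitution and by the addition of an affine function. In the pure semidefinite reformulation of [8], the vector $g(X^k)$ occurs only in the right-hand side, so this reformulation yields a representation of $\hat\varphi$.

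Definition 2.1 covers every program that computes the correct step and in which $Df$ enters only the cost vector. More precisely, suppose that for each $G\in\mathcal S^{n\times n}$ the program

$$
\min\ \tau(Z)+\langle G,\pi(Z)\rangle\quad\text{s.t.}\quad Z\in L,\ Z\succeq0
$$

has a solution that $\pi$ maps to the minimizer $Y(G)$ of $\varphi+\langle G,\cdot\rangle$. The optimal values of the two problems are finite concave functions of $G$ with the common supergradient $Y(G)$. Hence they agree after a constant is added to $\tau$. Biconjugation now gives $\tau(Z)\ge\varphi(\pi(Z))$ for all feasible $Z$. Since every $Y\succeq0$ equals $Y(G)$ for some $G$, we obtain (3).

Our construction combines the Schur complement description of the Frobenius norm in [10, 14] with an arrow-shaped description of the $\ell_1$-norm. The latter is dual to the known lift of order $m+1$ of the cube, cf. [7].

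**Proposition 2.2** *For all data, $\operatorname{ord}(\varphi)\le\operatorname{ord}(\hat\varphi)\le n+m+\lceil2\sqrt N\,\rceil$.*

**Proof.** The first inequality follows by adding the equation $b=0$ to $L$.

Let $s:=\lceil2\sqrt N\,\rceil$, $p:=\lfloor s/2\rfloor$ and $q:=\lceil s/2\rceil$. Then $pq=\lfloor s^2/4\rfloor\ge N$, so there is a linear isometry $M:\mathcal S^{n\times n}\to\mathbb R^{p\times q}$. Put $y_i:=\frac{\alpha}{2c}(h_i(Y)+b_i)$. Let $L$ consist of the block-diagonal matrices $Z$ with blocks $Y$ and

$$
W:=\begin{pmatrix}T&M(Y)^T&e_1y^T\\ M(Y)&I_p&0\\ ye_1^T&0&\operatorname{Diag}(z)\end{pmatrix},
$$

where $Y$, $b$, $T\in\mathcal S^{q\times q}$ and $z\in\mathbb R^m$ are arbitrary. These matrices have order $n+s+m$. Define

$$
\pi(Z):=(Y,b),\qquad\tau(Z):=\frac c2\Big(\operatorname{tr}T+\sum_{i=1}^m(z_i+2y_i)\Big).
$$

We have $W\succeq0$ if and only if $z\ge0$, $y_i=0$ whenever $z_i=0$, and

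$$
T\succeq M(Y)^TM(Y)+\Big(\sum_{i:\,z_i>0}y_i^2/z_i\Big)e_1e_1^T .
$$

For fixed $Y\succeq0$ and $b$, the function $\tau$ is therefore minimized by taking equality here and $z_i=|y_i|$. The minimum is $\frac c2\|Y\|^2+c\sum_i(|y_i|+y_i)=\hat\varphi(Y,b)$. $\square$

The largest test problem in [8] has $n=60$ and $m=6$. Proposition 2.2 gives order $152$ for it. The formulation with a block of order $N+1$ and two inequalities per penalty term has order $1903$.

## 3 A General Lower Bound

In this section, $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a convex function with a representation $(L,\pi,\tau)$ of order $r$, and

$$
\Sigma:=\{x\in\mathbb R^d\mid x_1,\dots,x_d>0,\ x_1+\dots+x_d<1\}.
$$

We impose the following assumptions, where $\rho\ge1$ and $0\le\ell\le d$.

**(A.1):** The function $\psi$ is finite and twice continuously differentiable on $\Sigma$. There are a constant $C$ and a matrix $Q\succeq0$ of rank $\rho$ such that

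$$
|\psi(x)|\le C\|x\|^2\quad\text{and}\quad Q\preceq\nabla^2\psi(x)\preceq CI\qquad\text{for all }x\in\Sigma .
$$

**(A.2):** For each $j=1,\dots,\ell$, there is a linear function

$$
\lambda_j(x,t)=\beta_jt+\sum_{k=j}^du_{jk}x_k\qquad\text{with }u_{jj}>0
$$

that is nonnegative on $\operatorname{epi}\psi$.

Assumption (A.1) says that $\psi$ is curved in $\rho$ directions. Assumption (A.2) provides $\ell$ valid inequalities in the triangular pattern typical of a chain of faces. Our goal is the inequality $r\ge\ell+2\sqrt\rho$.

We may assume that $L$ contains a positive definite matrix. Otherwise we restrict to the range of a feasible matrix of maximal rank. This range contains those of all feasible matrices, and the restriction only decreases $r$.

We call $(A,B)$ an *optimal pair at $x$* if

$$
A\in L,\quad\pi(A)=x,\quad A\succeq0,\quad B\succeq0,\quad\langle A,B\rangle=0,\tag{4}
$$

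and there are $\mu\in\mathbb R^d$ and $\eta\in\mathbb R$ with

$$
\langle B,Z\rangle=\tau(Z)-\mu^T\pi(Z)-\eta\qquad\text{for all }Z\in L.\tag{5}
$$

**Lemma 3.1** *For each $x\in\Sigma$, the optimal pairs at $x$ form a nonempty convex set. Each of them satisfies*

$$
\tau(A)=\psi(x),\qquad\mu=\nabla\psi(x),\qquad\eta=\psi(x)-\nabla\psi(x)^Tx.\tag{6}
$$

**Proof.** Let $A$ attain the minimum in (3), and define $\mu,\eta$ by (6). By convexity of $\psi$, the right-hand side of (5) is nonnegative for all positive semidefinite $Z\in L$. It vanishes at $A$. Since Slater's condition holds, semidefinite duality yields $B\succeq0$ satisfying (5). Hence $(A,B)$ is an optimal pair.

Conversely, let $(A,B)$ be any optimal pair at $x$. Then (3) and (5) give $\psi(x')\ge\mu^Tx'+\eta$ for all $x'$, while (4) gives $\psi(x)\le\tau(A)=\mu^Tx+\eta$. This proves (6).

Once $\mu$ and $\eta$ are fixed by (6), the condition $\langle A,B\rangle=0$ can be replaced by $\tau(A)=\psi(x)$. The optimal pairs are thus the positive semidefinite solutions of a system of linear equations. $\square$

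We will apply this lemma at a point with infinitesimal coordinates. Choose real numbers

$$
1<\gamma_1<\dots<\gamma_d<2\tag{7}
$$

that are linearly independent over $\mathbb Q$, and order the elements $a\in\mathbb Q^d$ by the value of $\gamma^Ta$. By a *lattice* we mean a subgroup $\Lambda\subseteq\mathbb Q^d$ that contains $\mathbb Z^d$ with finite index. Let $F_\Lambda$ be the field of Hahn series

$$
\xi=\sum_{a\in\Lambda}\xi_a\varepsilon^a,\qquad\varepsilon^a=\varepsilon_1^{a_1}\cdots\varepsilon_d^{a_d},\quad\xi_a\in\mathbb R,
$$

with well-ordered support. Let $F$ be the union of these fields over all lattices.

The least exponent of $\xi$ is denoted by $v(\xi)$, with $v(0):=\infty$. A series is positive if its leading coefficient is positive. It is bounded by a real number if and only if $v(\xi)\ge0$, and it is infinitesimal if and only if $v(\xi)>0$. Leading terms of nonnegative series cannot cancel, so

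$$
v(\xi+\xi')=\min\{v(\xi),v(\xi')\}\qquad\text{for }\xi,\xi'\ge0.\tag{8}
$$

We need two standard facts.

- Hahn series fields are henselian, and a henselian valued field with divisible value group and real closed residue field is real closed [3]. As a directed union of henselian fields, $F$ is henselian. Its value group is $\mathbb Q^d$ and its residue field is $\mathbb R$, so $F$ is real closed.
- By Tarski's transfer principle, real semialgebraic sets and functions extend to $F$, and first-order statements about them remain true [1, Chapter 5]. We use the same symbols for the extensions.

By (3), the function $\psi$ and its derivatives are semialgebraic on $\Sigma$. Hence (3), (A.1), (A.2) and Lemma 3.1 hold over $F$. The point $\varepsilon:=(\varepsilon_1,\dots,\varepsilon_d)$ belongs to the extension of $\Sigma$.

Termwise differentiation with respect to $\varepsilon_k$ defines an $\mathbb R$-linear derivation $\partial_k$ of $F$ that preserves each $F_\Lambda$. It is compatible with ordinary derivatives.

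**Lemma 3.2** *If $\zeta:\Sigma\to\mathbb R$ is semialgebraic and continuously differentiable, then $\partial_k(\zeta(\varepsilon))=\frac{\partial\zeta}{\partial x_k}(\varepsilon)$.*

**Proof.** The $\varepsilon_k$ are algebraically independent over $\mathbb R$. Hence $\varepsilon$ does not lie in the extension of any real semialgebraic set with empty interior.

Since $\zeta$ is semialgebraic, some nonzero real polynomial $P(x,z)$ vanishes at $(\varepsilon,\zeta(\varepsilon))$. Choose one of least degree in $z$, so that $P_z(\varepsilon,\zeta(\varepsilon))\ne0$. By the first paragraph, $\varepsilon$ lies in the extension of the interior of $\{x\in\Sigma\mid P(x,\zeta(x))=0\}$. On this interior, and therefore at $\varepsilon$, we have

$$
P_{x_k}+P_z\,\frac{\partial\zeta}{\partial x_k}=0 .
$$

Applying $\partial_k$ to $P(\varepsilon,\zeta(\varepsilon))=0$ gives the same linear equation for $\partial_k(\zeta(\varepsilon))$. $\square$

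Every optimal pair at $\varepsilon$ has its entries in some $F_\Lambda$. For the rest of this section, *fix an optimal pair $(A,B)$ at $\varepsilon$ and such a lattice $\Lambda$ so that the index $[\Lambda:\mathbb Z^d]$ is as small as possible.* The multipliers $\mu,\eta$ also have entries in $F_\Lambda$. Indeed, $\pi$ is onto because its image contains $\Sigma$, and we can evaluate (5) at real preimages of $0,e_1,\dots,e_d$.

From (4) we get $AB=0$. Symmetric Gaussian elimination over $F_\Lambda$ gives $B=\sum_{j\in\mathcal J}\delta_jw_jw_j^T$ with $\delta_j>0$ and linearly independent vectors $w_j\in\ker A$. Extend these vectors to a basis of $\ker A$, and add an $A$-orthogonal basis $(w_i)_{i\in\mathcal I}$ of a complement. The resulting matrix $G:=(w_1,\dots,w_r)$ is invertible over $F_\Lambda$ and satisfies

$$
G^TAG=\sum_{i\in\mathcal I}\delta_ie_ie_i^T,\qquad G^{-1}BG^{-T}=\sum_{j\in\mathcal J}\delta_je_je_j^T.\tag{9}
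$$

Here $\mathcal I$ and $\mathcal J$ are disjoint subsets of $\{1,\dots,r\}$, and all pivots $\delta_i\in F_\Lambda$ are positive. We define the *parity* of an index $i\in\mathcal I\cup\mathcal J$ as

$$
\kappa_i:=v(\delta_i)+2\Lambda\ \in\ \Lambda/2\Lambda .
$$

The group $\Lambda/2\Lambda$ is a vector space of dimension $d$ over the field with two elements.

A representation may force auxiliary variables such as $\sqrt{\varepsilon_j}$, so the exponents of the $\varepsilon_j$ need not have different parities. The minimality of $\Lambda$ nevertheless guarantees that many parities occur.

**Lemma 3.3** *The parities $\kappa_i$, $i\in\mathcal I\cup\mathcal J$, take at least $\ell+1$ different values.*

**Proof.** For a homomorphism $\chi:\Lambda\to\{\pm1\}$, put

$$
\xi^\chi:=\sum_{a\in\Lambda}\chi(a)\xi_a\varepsilon^a .
$$

This defines an automorphism of $F_\Lambda$ that fixes $\mathbb R$. We apply it to matrices entrywise. If $\xi>0$, then the sign of $\xi^\chi$ is $\chi(v(\xi))$.

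Let $H$ be the group of all $\chi$ with $\chi(v(\delta_i))=1$ for every $i\in\mathcal I\cup\mathcal J$. If the parities span a subspace of dimension $d'$, then $|H|=2^{d-d'}$. For $\chi\in H$, applying the automorphism to (9) shows that $A^\chi\succeq0$ and $B^\chi\succeq0$. Moreover, $A^\chi\in L$, since $L$ is given by real linear equations.

We first claim that every $\chi\in H$ satisfies

$$
\chi(e_j)=1,\qquad j=1,\dots,\ell.\tag{10}
$$

By (3), the point $(\pi(A^\chi),\tau(A^\chi))$ lies in $\operatorname{epi}\psi$. Hence (A.2) and (6) give

$$
0\le\lambda_j\big(\pi(A^\chi),\tau(A^\chi)\big)=\lambda_j\big(\varepsilon,\psi(\varepsilon)\big)^\chi .
$$

We have $|\psi(\varepsilon)|\le C\|\varepsilon\|^2$, and (7) gives $\gamma_j<2\gamma_1$ as well as $\gamma_j<\gamma_k$ for $k>j$. The leading term of $\lambda_j(\varepsilon,\psi(\varepsilon))$ is therefore $u_{jj}\varepsilon_j$. This proves (10).

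Next suppose that $\chi\in H$ is trivial on $\mathbb Z^d$. Then $\varepsilon^\chi=\varepsilon$, so $(A^\chi,B^\chi)$ satisfies (4) at $\varepsilon$. It also satisfies (5) with $\mu^\chi$ and $\eta^\chi$, because it suffices to check (5) for real $Z$. By Lemma 3.1,

$$
\big(\tfrac12(A+A^\chi),\ \tfrac12(B+B^\chi)\big)
$$

is an optimal pair at $\varepsilon$. All exponents in its entries belong to the lattice $\ker\chi$. The minimality of $\Lambda$ forces $\ker\chi=\Lambda$.

Thus restriction to $\mathbb Z^d$ is injective on $H$. Together with (10), this gives $|H|\le2^{d-\ell}$, that is, $d'\ge\ell$. In particular, at least $\ell$ different nonzero parities occur.

It remains to show that the parity zero occurs. Choose a real point $\bar x\in\Sigma$ with $\bar x^TQ\bar x>0$, and a real optimal pair $(\bar A,\bar B)$ at $\bar x$ with multipliers $\bar\mu,\bar\eta$. For $0<t<1$, Assumption (A.1) gives

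$$
\psi(t\bar x)\ge t\bar\mu^T\bar x+\bar\eta+\tfrac12(1-t)^2\bar x^TQ\bar x .
$$

Letting $t\to0$ shows that $\bar\eta<0$. Hence $\langle\bar B,A\rangle=\psi(\varepsilon)-\bar\mu^T\varepsilon-\bar\eta$ has leading exponent zero. On the other hand, (9) gives

$$
\langle\bar B,A\rangle=\sum_{i\in\mathcal I}\delta_i\,\|\bar B^{1/2}G^{-T}e_i\|^2 ,
$$

which is a sum of terms $\delta_i\xi^2$ with $\xi\in F_\Lambda$. By (8), one of them satisfies $v(\delta_i)+2v(\xi)=0$. Therefore $\kappa_i=0$. $\square$

The next lemma shows that bounded curvature can only come from primal and dual pivots of the same parity. Its starting point, identity (12), is a form of the curvature term in second-order optimality conditions, cf. [13].

**Lemma 3.4** *There are at least $\rho$ pairs $(i,j)\in\mathcal I\times\mathcal J$ with $\kappa_i=\kappa_j$.*

**Proof.** For a real vector $u\in\mathbb R^d$, put $\partial:=\sum_ku_k\partial_k$ and

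$$
\dot A:=G^T(\partial A)G,\qquad\dot B:=G^{-1}(\partial B)G^{-T}.
$$

These matrices have entries in $F_\Lambda$ and depend linearly on $u$.

Let $L_0$ be the linear space parallel to $L$, and let $\pi_0,\tau_0$ be the linear parts of $\pi,\tau$. Differentiating $A\in L$ and $\pi(A)=\varepsilon$ gives $\partial A\in L_0$ and $\pi_0(\partial A)=u$. For real $Z\in L_0$, equation (5) yields $\langle B,Z\rangle=\tau_0(Z)-\mu^T\pi_0(Z)$, and hence

$$
\langle\partial B,Z\rangle=-(\partial\mu)^T\pi_0(Z).
$$

By linearity, this also holds for $Z=\partial A$. Using (6) and Lemma 3.2, we obtain

$$
\langle\dot A,\dot B\rangle=\langle\partial A,\partial B\rangle=-u^T\nabla^2\psi(\varepsilon)u.\tag{11}
$$

If $i,j\notin\mathcal I$, then $Aw_i=Aw_j=0$, and differentiating $w_i^TAw_j=0$ gives $\dot A_{ij}=0$. The same argument with the columns of $G^{-T}$ gives $\dot B_{ij}=0$ for $i,j\notin\mathcal J$. So only entries with one index in $\mathcal I$ and the other in $\mathcal J$ contribute to (11).

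Now differentiate $AB=0$, and multiply by $G^T$ from the left and by $G^{-T}$ from the right. In view of (9), this gives $\dot A_{ij}\delta_j+\delta_i\dot B_{ij}=0$ for $(i,j)\in\mathcal I\times\mathcal J$. Thus (11) becomes

$$
u^T\nabla^2\psi(\varepsilon)u=2\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}\frac{\delta_j}{\delta_i}\,\dot A_{ij}^{\,2}.\tag{12}
$$

The left-hand side is bounded by (A.1), and all summands are nonnegative. Hence every summand is bounded.

If $\kappa_i\ne\kappa_j$, the corresponding summand is zero or has its leading exponent outside $2\Lambda$. This exponent cannot be zero, so the summand is infinitesimal.

If $\kappa_i=\kappa_j$, write $v(\delta_j/\delta_i)=2a$ with $a\in\Lambda$. Then $\varepsilon^a\dot A_{ij}$ is bounded, and its constant coefficient is a real linear form $m_{ij}(u)$. The corresponding summand is infinitesimal whenever $m_{ij}(u)=0$.

Suppose that all these forms vanish at $u$. Then (12) is infinitesimal. By (A.1), it is an upper bound for the nonnegative real number $u^TQu$, so $Qu=0$. The common kernel of the forms $m_{ij}$ therefore has codimension at least $\rho$, and there must be at least $\rho$ of them. $\square$

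Combining the two counts gives the main result of this section.

**Theorem 3.5** *If a convex function $\psi$ satisfies (A.1) and (A.2), then*

$$
\operatorname{ord}(\psi)\ge\ell+\lceil2\sqrt\rho\,\rceil .
$$

**Proof.** Consider a representation of order $r$. Suppose that $\nu$ different parities occur, with multiplicities $r_1,\dots,r_\nu\ge1$. Then $r_1+\dots+r_\nu\le r$, and $\nu\ge\ell+1$ by Lemma 3.3. In particular, $r>\ell$.

A parity of multiplicity $s$ accounts for at most $\vartheta(s):=\lfloor s^2/4\rfloor$ of the pairs in Lemma 3.4. We have $\vartheta(1)=0$, and the increments $\vartheta(s+1)-\vartheta(s)=\lceil s/2\rceil$ are nondecreasing. Hence $\vartheta(s)+\vartheta(s')\le\vartheta(s+s'-1)$ for $s,s'\ge1$. It follows that

$$
\rho\le\sum_{k=1}^\nu\vartheta(r_k)\le\vartheta(r_1+\dots+r_\nu-\nu+1)\le\frac{(r-\ell)^2}4 .\qquad\square
$$

## 4 Optimality of the Reformulation

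We return to the subproblem. Let $E_1,\dots,E_N$ be the basis of $\mathcal S^{n\times n}$ that starts with $E_j:=e_je_j^T$, $j=1,\dots,n$, and continues with the matrices $(e_a+e_b)(e_a+e_b)^T$, $a<b$, in any order. All its elements are positive semidefinite.

Our first result holds for arbitrary affine functions $h_i$ and for a general proximal term.

**Theorem 4.1** *Let $\omega:\mathcal S^{n\times n}\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that, on the positive definite matrices of sufficiently small norm, $\omega$ is finite and twice continuously differentiable with*

$$
\sigma_1\|U\|^2\le D^2\omega(Y)[U,U]\le\sigma_2\|U\|^2\qquad\text{for all }U\in\mathcal S^{n\times n},
$$

*where $\sigma_1,\sigma_2>0$ are constants. Let $\varphi_\omega$ be the function (2) with $\omega(Y)$ in place of $\frac c2\|Y\|^2$. Then $\operatorname{ord}(\varphi_\omega)\ge n+\lceil2\sqrt N\,\rceil$.*

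**Proof.** For $\theta>0$, the matrices

$$
D_k:=\theta E_1+\theta^2E_2+\dots+\theta^kE_k,\qquad k=1,\dots,N,
$$

form a basis of positive semidefinite matrices, and $D_n$ is positive definite. Substitute $Y=\sum_kx_kD_k$. If $\theta$ is small, then $\Sigma$ is mapped into the region where the bounds on $D^2\omega$ hold.

Let $h_i'$ be the linear part of $h_i$. For small $\theta$, each of the numbers $h_i(0),h_i(D_1),\dots,h_i(D_N)$ either vanishes or has the sign of the first nonzero member of the sequence $h_i(0),h_i'(E_1),\dots,h_i'(E_N)$. Hence no $h_i$ changes sign on $\Sigma$, and all penalty terms are affine there.

The Hessian of $\varphi_\omega$ with respect to $x$ is consequently bounded and uniformly positive definite on $\Sigma$. In particular, the function and its gradient have limits as $x\to0$ in $\Sigma$. After subtracting the affine function defined by these limits, we obtain (A.1) with $\rho=d=N$.

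For $j=1,\dots,n$, the function $\lambda_j:=Y_{jj}=\sum_k(D_k)_{jj}x_k$ is nonnegative on the epigraph. We have $(D_k)_{jj}=0$ for $k<j$ and $(D_j)_{jj}=\theta^j>0$. So (A.2) holds with $\ell=n$, and Theorem 3.5 applies. $\square$

We can now answer the question posed in the introduction.

**Theorem 4.2** *Let $n\ge1$, $m\ge0$ and $c,\alpha>0$.*

*(a) For all data,*

$$
n+\lceil2\sqrt N\,\rceil\le\operatorname{ord}(\varphi)\le n+m+\lceil2\sqrt N\,\rceil .
$$

*In particular, $\operatorname{ord}(\varphi)=n+\lceil\sqrt{2n(n+1)}\,\rceil$ if $m=0$.*

*(b) Suppose that $m\le N-n$ and $g_i(X)=-X_{a_ib_i}$ for $m$ different positions $(a_i,b_i)$ with $a_i<b_i$. Then $\operatorname{ord}(\varphi)=n+m+\lceil2\sqrt N\,\rceil$ at every iterate.*

*(c) For all $m$ and all data, $\operatorname{ord}(\hat\varphi)=n+m+\lceil2\sqrt N\,\rceil$.*

**Proof.** All upper bounds come from Proposition 2.2. The lower bound in (a) is a special case of Theorem 4.1.

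(b) Since $g_i$ is linear, we have $h_i(Y)=-Y_{a_ib_i}$. Order the basis so that $E_{n+i}$ belongs to the position $(a_i,b_i)$, and substitute $Y=\sum_kx_kE_k$. Then $h_i(Y)=-x_{n+i}$. Hence $\varphi=\frac c2\|Y\|^2$ on $\Sigma$, and (A.1) holds with $\rho=N$. The functions

$$
\lambda_j:=Y_{jj}\quad(j=1,\dots,n),\qquad\lambda_{n+i}:=t+\alpha x_{n+i}\quad(i=1,\dots,m)
$$

are nonnegative on $\operatorname{epi}\varphi$. Moreover, $Y_{jj}$ equals $x_j$ plus a combination of variables $x_k$ with $k>n$. Thus (A.2) holds with $\ell=n+m$, and Theorem 3.5 gives the claim.

(c) Introduce coordinates $x\in\mathbb R^{m+N}$ by

$$
h_i(Y)+b_i=-x_i\quad(i=1,\dots,m),\qquad Y=\sum_{k=1}^Nx_{m+k}E_k .
$$

This substitution is affine and invertible. On $\Sigma$ we have $\hat\varphi=\frac c2\|Y\|^2$, a quadratic form of rank $N$. The functions $\lambda_i:=t+\alpha x_i$ for $i\le m$ and $\lambda_{m+j}:=Y_{jj}$ for $j\le n$ verify (A.2) with $\ell=m+n$. Theorem 3.5 completes the proof. $\square$

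Every semidefinite lift of an epigraph is a representation. Conversely, the construction in Proposition 2.2 lifts the whole epigraph, since $T$ may be increased freely. Theorem 4.2 therefore also holds for the semidefinite extension complexities of $\operatorname{epi}\varphi$ and $\operatorname{epi}\hat\varphi$.

The proofs apply unchanged to any positive definite quadratic form in place of $\|Y\|^2$, such as a quasi-Newton model. One only has to choose $M$ so that $\|M(Y)\|^2$ is this form.

We close the section with three examples on the scope of Theorem 3.5.

**Example 4.3** The upper bound on the Hessian in Theorem 4.1 cannot be dropped. The function $\omega(Y)=-\operatorname{tr}Y^{1/2}$ is strongly convex on bounded convex subsets of the cone, and

$$
\omega(Y)=\min\Big\{-\operatorname{tr}R\ \Big|\ R\in\mathcal S^{n\times n},\ \begin{pmatrix}Y&R\\R&I\end{pmatrix}\succeq0\Big\}.
$$

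This representation has order $2n<n+\lceil2\sqrt N\,\rceil$.

**Example 4.4** For other cones, the quadratic term can be almost free. Consider $s^2+\|z\|^2$ on the second-order cone $\{(s,z)\mid\|z\|\le s\}$. This function is the least $t$ for which there is a number $w$ with

$$
\|z\|\le w,\qquad w\le s,\qquad s^2+w^2\le t .
$$

The last two constraints have total order $4$. In every dimension, the order needed for the cone alone therefore increases by at most $4$.

**Example 4.5** Two basic functions of quadratic programming on $\mathbb R^d$ have least order exactly $d+\lceil2\sqrt d\,\rceil$. They are $\|x\|^2$ restricted to $x\ge0$, and $\|x\|^2+\|x\|_1$. The upper bounds follow as in Proposition 2.2. For the first lower bound, apply Theorem 3.5 with $\lambda_j=x_j$. For the second, subtract $\sum_jx_j$ and take $\lambda_j=t+2x_j$.

## 5 Final Remarks

The subproblem of the successive linearization method can be written as a pure linear semidefinite program of order $(1+\sqrt2)\,n+m+O(1)$. Under the conditions of Theorem 4.2, the formulation in Proposition 2.2 cannot be shortened by a single row. For $m=0$, it is also optimal among all proximal terms with the Hessian bounds of Theorem 4.1.

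Two questions are not settled here. First, for fixed data with $m\ge1$, we have in general determined $\operatorname{ord}(\varphi)$ only up to an additive $m$. Second, our lower bounds concern the order and not the number of scalar variables. For fixed $m$, the two blocks in Proposition 2.2 contain $3N+O(n)$ variables, compared with about $2N$ for the second-order cone formulation in [8] and about $N^2/2$ for the pure semidefinite one. We do not know whether the factor $3$ is optimal among pure semidefinite formulations, and we have not compared running times.
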